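\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsfonts,cite}

\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{definition}{\textbf{Definition}}

\begin{document}

\title{A Short Proof of the Stability and Delay Theorems for a Markov Model of EPON Registration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Subscribers join an Ethernet passive optical network (EPON) by contending in periodic discovery windows. Cui, Ye, Lee, Guo and Hu modeled this process with independent subscribers, exponential holding times and the large-population Aloha success probability. They derived a characteristic equation, a stable region of the maximum waiting time, and an approximate mean delay that stays below 6.89 registration cycles in that region. In this paper, we give a shorter proof of these results for the same model. The characteristic equation follows by conditioning on a subscriber's last registration, with no transition probability computed. The delay bound follows from the convexity of one function, with no need to count the solutions. For attempt probabilities up to $e^{-2}$, the range in which the stable region is defined, the argument also gives a converse: the protocol is stable exactly when the approximate mean delay is below $e^2-1/2$ cycles in every steady state. The error of the delay approximation is bounded explicitly.
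\end{abstract}

\section{Introduction}\label{sec:intro}
\IEEEPARstart{A}{n} Ethernet passive optical network (EPON) connects $N$ optical network units (ONUs) to one optical line terminal (OLT) through a shared fiber \cite{kramer}. The OLT can schedule only those ONUs that have registered with it. It therefore suspends upstream traffic once every $T$ seconds and opens a discovery window. Each ONU that wishes to join waits a random time of at most $\omega$ and sends a request. Overlapping requests are lost and must be repeated one cycle later.

The choice of the maximum waiting time $\omega$ is a compromise. A small value lets failed requests pile up, while a large value takes bandwidth from the registered ONUs. The throughput of the protocol was studied in \cite{cui2012}. Its stability and delay were then analyzed by Cui, Ye, Lee, Guo and Hu \cite{cui}, whose arXiv numbering we follow. Their Theorem~1 is a characteristic equation for the probability $\pi_R$ that an ONU is waiting to register. Their Theorem~2 approximates the mean delay in terms of $\pi_R$, and bounds this approximation by $6.89T$ when $\omega$ exceeds a threshold $\omega_{-1}$.

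The proof in \cite{cui} is the only one known to us. It computes eight transition probabilities and eliminates two unknowns from the balance equations. It then counts the roots of the characteristic equation, bounds the stable root by comparison with a second threshold, and converts this into a delay bound through identities for the Lambert $W$ function. A separate case analysis estimates the wait for the first discovery window.

In this paper, we prove both theorems for the same model from two observations.
\begin{itemize}
\item[1)] The online and power-off periods matter only through their sum $S$, measured in cycles. The integer part of $S$ gives the characteristic equation in one line. Its fractional part gives the wait for the first window.
\item[2)] Solved for $1/\omega$, the characteristic equation defines a function of the offered load $u$ that is convex for $u\ge2$. Its minimum there is $1/\omega_{-1}$. Hence $\omega>\omega_{-1}$ forces $u<2$, and an ONU needs $e^u<e^2$ attempts on average.
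\end{itemize}
As in \cite{cui}, the threshold is defined when the attempt probability is at most $e^{-2}$. The root count and the bounds on $\pi_R$ are no longer steps toward the delay bound, and we recover them as a corollary. The converse of the delay bound and an explicit error term come from the same proof.

The tools are classical. The success probability comes from Abramson's vulnerable period \cite{abramson}, used as in \cite{cui}. Conditioning on the last visit to a state is standard for Markov chains \cite{norris}, and the delay formula is a slotted relative of the interactive response time formula \cite{denning}. Multiple equilibria of Aloha were described in \cite{carleial,kleinrock}, and Lee and Dai \cite{leedai} expressed Aloha equilibria through the Lambert $W$ function. Solving an equilibrium equation for a parameter is familiar from chemical reactor theory, where the same equation occurs \cite{uppal}. The closest analytic result is that of Mez\H{o} and Baricz \cite[Theorem~4]{mezo}, who find the monotone branches of $xe^x+rx$. With $x=-u$, their result amounts to the root count in Corollary~\ref{cor:roots}. We prove that count directly and claim no novelty for it.

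Section~\ref{sec:model} states the model and derives the characteristic equation. Section~\ref{sec:stab} identifies the stable region, Section~\ref{sec:delay} treats the delay, and Section~\ref{sec:concl} concludes.

\section{Markov Model of Registration}\label{sec:model}
\subsection{Registration Process}
Discovery windows have length $M$ and start at the times $nT$, $n\in\mathbb{Z}$. At the start of a window, an ONU is online (state $A$), powered off (state $F$), or powered on but unregistered (state $R$). An ONU in state $R$ sends a request of length $L$ after a delay uniform on $[0,\omega]$. The request succeeds if it overlaps no other request. Otherwise, the ONU stays in $R$.

We follow one tagged ONU under the assumptions of \cite{cui}:
\begin{itemize}
\item[1)] Differences in propagation delay are ignored.
\item[2)] In each window, every other ONU is in state $R$ with the same probability $\pi_R$. The states and request times of the other ONUs are independent of one another and of the tagged ONU and its history.
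\item[3)] After a success, the ONU is online for a time $t_A$, counted from the start of that window. It is then off for a time $t_F$, after which it enters state $R$.
\item[4)] All holding times are independent and exponential, with $E[t_A]=\tau_A$ and $E[t_F]=\tau_F$.
\end{itemize}
We use the abbreviations
\begin{equation}\label{eq:notation}
\tau=\tau_A+\tau_F,\qquad S=\frac{t_A+t_F}{T},\qquad c=\frac{2LN}{\omega}.
\end{equation}
The integer and fractional parts of $s$ are written $\lfloor s\rfloor$ and $\langle s\rangle$.

\begin{lemma}\label{lem:suc}
As $N\to\infty$ with $c$ and $\pi_R$ fixed, the success probability of a request tends to
\begin{equation}\label{eq:psuc}
p_{suc}=e^{-c\pi_R}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
For $N>c$, the tagged request starts in $[L,\omega-L]$ with probability $1-c/N$, which tends to 1. Given such a start, each other ONU independently ruins the request with probability $2L\pi_R/\omega=c\pi_R/N$. The request then survives with probability $(1-c\pi_R/N)^{N-1}\to e^{-c\pi_R}$.
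\end{IEEEproof}

The model of \cite{cui} takes the limit (\ref{eq:psuc}) as the success probability of every attempt. All statements below concern this model, and use no further approximation.

\subsection{Characteristic Equation}
The states of the tagged ONU at the times $nT$ form an irreducible aperiodic Markov chain on $\{A,F,R\}$, so its limiting distribution is its stationary distribution. A \emph{steady state} is a value of $\pi_R$ in assumption 2 that equals the resulting stationary probability of state $R$.

\begin{theorem}\label{thm:char}
The steady states are the solutions $\pi_R\in(0,1)$ of
\begin{equation}\label{eq:char}
(1-\pi_R)h=\pi_R\,e^{-\frac{2LN}{\omega}\pi_R},
\end{equation}
where $h=1/E[\lfloor S\rfloor]$. If $T<\tau$, then
\begin{equation}\label{eq:h}
\frac{T}{\tau}\le h\le\frac{T}{\tau-T}.
\end{equation}
In particular, $h\cong T/(\tau_A+\tau_F)$ when $T\ll\tau$.
\end{theorem}
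\begin{IEEEproof}
Consider the stationary chain, and let $x$ be the probability of state $R$. Since the chain is finite and irreducible, an ONU outside $R$ at window $0$ almost surely has a last earlier window $-j$ at which it was in $R$. For a given $j\ge1$, this event occurs exactly when the ONU was in $R$ at window $-j$, succeeded there, and then drew $S\ge j$. Summing over $j$ gives
\begin{equation}\label{eq:last}
1-x=\sum_{j\ge1}x\,p_{suc}\Pr\{S\ge j\}=\frac{x\,p_{suc}}{h}.
\end{equation}
This linear equation determines $x\in(0,1)$. By (\ref{eq:psuc}), we therefore have $x=\pi_R$ if and only if (\ref{eq:char}) holds. Taking means in $S-1\le\lfloor S\rfloor\le S$ gives (\ref{eq:h}).
\end{IEEEproof}

The constant $h$ is called the \emph{attempt probability} in \cite{cui}. The Appendix checks that it equals the closed form given there, which our proofs do not need.

\section{Stability Conditions}\label{sec:stab}
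Throughout this section, let $h\le e^{-2}$ and $\alpha=-eh$. The equation $We^W=\alpha$ then has the real solutions $W_{-1}(\alpha)\le-1\le W_0(\alpha)<0$, given by the two real branches of the Lambert $W$ function \cite{corless}. The thresholds of \cite{cui} are
\begin{equation}\label{eq:omega}
\omega_i=-\frac{2LN\,W_i(\alpha)}{[1-W_i(\alpha)]^2},\qquad i\in\{0,-1\}.
\end{equation}

\begin{definition}
Following \cite{cui}, the protocol is \emph{stable} if $\omega>\omega_{-1}$, \emph{saturated} if $\omega<\omega_0$, and \emph{unpredictable} if $\omega_0<\omega<\omega_{-1}$.
\end{definition}

\subsection{Stable Region}
Call $u=c\pi_R$ the \emph{load} of a steady state, so that $p_{suc}=e^{-u}$. Multiplying (\ref{eq:char}) by $c/h$ shows that the loads are the positive solutions of
\begin{equation}\label{eq:phi}
\phi(u)=c,\qquad\text{where}\quad\phi(u)=u+\frac{ue^{-u}}{h}.
\end{equation}
The function $\phi$ does not depend on $\omega$, and
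\begin{equation}\label{eq:der}
\phi'(u)=1-\frac{(u-1)e^{-u}}{h},\qquad
\phi''(u)=\frac{(u-2)e^{-u}}{h}.
\end{equation}
Put $u_i=1-W_i(\alpha)$, so that $1<u_0\le2\le u_{-1}$. The equation defining $W_i(\alpha)$ reads $(u_i-1)e^{-u_i}=h$. Hence
\begin{equation}\label{eq:crit}
\phi'(u_i)=0,\qquad
\phi(u_i)=\frac{u_i^2}{u_i-1}=\frac{2LN}{\omega_i}.
\end{equation}

\begin{lemma}\label{lem:load}
For $h\le e^{-2}$, the protocol is stable if and only if every steady state has load $u<2$.
\end{lemma}
\begin{IEEEproof}
On $[2,\infty)$, the function $\phi$ is convex, has a critical point at $u_{-1}$, and tends to infinity. By (\ref{eq:crit}), its range there is $[2LN/\omega_{-1},\infty)$. This range misses $c=2LN/\omega$ exactly when $\omega>\omega_{-1}$.
\end{IEEEproof}

\subsection{Number and Location of Steady States}
Lemma~\ref{lem:load} is all that the delay bound requires. The description of the three regions in \cite[Appendix~B and Corollary~2]{cui} can be read from the same formulas.

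\begin{corollary}\label{cor:roots}
Let $h\le e^{-2}$. There is exactly one steady state in the stable and saturated regions, and there are exactly three in the unpredictable region. At $\omega=\omega_0$ and $\omega=\omega_{-1}$, there are two if $h<e^{-2}$ and one if $h=e^{-2}$. In the stable region,
\begin{equation}\label{eq:pi}
\frac{h}{1+h}<\pi_R<-\frac{W_0(\alpha)}{1-W_0(\alpha)},
\end{equation}
and $\pi_R$ tends to the lower bound as $\omega\to\infty$.
\end{corollary}
\begin{IEEEproof}
By (\ref{eq:der}), $\phi'$ strictly decreases on $[0,2]$ and strictly increases on $[2,\infty)$. By (\ref{eq:crit}), it is therefore negative between $u_0$ and $u_{-1}$ and positive outside $[u_0,u_{-1}]$. Thus $\phi$ rises from $0$ to $2LN/\omega_0$, falls to $2LN/\omega_{-1}$, and rises to infinity. The middle piece is a single point exactly when $h=e^{-2}$. Counting the points at height $c$ gives the stated numbers.

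In the stable region, only the first piece reaches height $c$, so $0<u<u_0$. By (\ref{eq:char}), the odds $\pi_R/(1-\pi_R)$ equal $he^u$. They lie strictly between $h$ and $he^{u_0}=-W_0(\alpha)$, which is (\ref{eq:pi}). Finally, $u<c\to0$ as $\omega\to\infty$.
\end{IEEEproof}

The upper bound in (\ref{eq:pi}) equals $he^{u_0}/u_0$. It is asymptotic to $eh$ as $h\to0$, because $u_0\to1$.

\section{Registration Delay}\label{sec:delay}
The registration delay $d$ runs from the moment an ONU is switched on to the end of the window in which it registers. Number the window of its previous success as $0$, so that it is switched on at time $ST$. If it needs $k$ attempts, it registers in window $\lfloor S\rfloor+k$. Therefore
\begin{equation}\label{eq:d}
d=(k-\langle S\rangle)T+M.
\end{equation}
We estimate the mean of $\langle S\rangle$ by the integration by parts that underlies the Euler--Maclaurin formula.

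\begin{lemma}\label{lem:frac}
The fractional part of $S$ satisfies
\begin{equation}\label{eq:frac}
\Big|E[\langle S\rangle]-\frac12\Big|\le\frac{T}{4\tau}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Since $S$ is symmetric in $t_A$ and $t_F$, we may assume $\tau_F\ge\tau/2$. The function $\Psi(s)=\langle s\rangle(1-\langle s\rangle)/2$ is continuous, takes values in $[0,1/8]$, and has derivative $1/2-\langle s\rangle$ off the integers. Given $t_A=sT$, we have $S=s+X$, where $X$ is exponential with rate $\mu=T/\tau_F$. Integration by parts gives
\begin{align*}
E\Big[\frac12-\langle s+X\rangle\Big]
&=\int_0^\infty\Psi'(s+y)\,\mu e^{-\mu y}\,dy\\
&=\mu\big(E[\Psi(s+X)]-\Psi(s)\big).
\end{align*}
The absolute value is at most $\mu/8\le T/(4\tau)$. Averaging over $t_A$ proves (\ref{eq:frac}).
\end{IEEEproof}

\begin{theorem}\label{thm:delay}
In any steady state, the approximate mean delay
\begin{equation}\label{eq:dbar}
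\bar d=\Big[\frac{\pi_R}{(1-\pi_R)h}-\frac12\Big]T
\end{equation}
satisfies
\begin{equation}\label{eq:err}
\big|E[d]-M-\bar d\,\big|\le\frac{T^2}{4\tau}.
\end{equation}
For $h\le e^{-2}$, the protocol is stable if and only if every steady state satisfies
\begin{equation}\label{eq:bound}
\bar d<\Big(e^2-\frac12\Big)T.
\end{equation}
In particular, a stable protocol has $\bar d<6.89T$.
\end{theorem}
\begin{IEEEproof}
The number of attempts is geometric with parameter $p_{suc}=e^{-u}$. Together with (\ref{eq:char}), this gives
\[
E[k]=e^u=\frac{\pi_R}{(1-\pi_R)h}.
\]
Taking means in (\ref{eq:d}) and applying Lemma~\ref{lem:frac} proves (\ref{eq:err}). Since $\bar d=(e^u-1/2)T$, inequality (\ref{eq:bound}) says that $u<2$, and Lemma~\ref{lem:load} gives the equivalence. Finally, $e^2-1/2=6.889\ldots$
\end{IEEEproof}

Theorem~\ref{thm:delay} contains \cite[Theorem~2]{cui}. That theorem asserts $E[d]\cong\bar d$ for $M\ll T\ll\tau_A,\tau_F$, and its bound $6.89T$ is likewise derived after $E[d]$ has been replaced by $\bar d$. Since $\bar d>T/2$, inequality (\ref{eq:err}) makes the approximation precise:
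\[
\Big|\frac{E[d]}{\bar d}-1\Big|\le\frac{2M}{T}+\frac{T}{2\tau}.
\]
In the example of \cite{cui}, where $T=500$~ms and $\tau=90$~s, the right-hand side of (\ref{eq:err}) is below $0.7$~ms.

The finer delay estimates of \cite{cui} also follow from $\bar d=(e^u-1/2)T$. In the stable region, $u<u_0$ gives $\bar d<(e^{1-W_0(\alpha)}-1/2)T$. As $\omega\to\infty$, we have $u\to0$ and so $\bar d\to T/2$.

No constant smaller than $e^2-1/2$ is valid over the whole range $h\le e^{-2}$. Indeed, at $h=e^{-2}$ the function $\phi$ is strictly increasing and $u_{-1}=2$, so the load tends to 2 as $\omega$ decreases to $\omega_{-1}$.

\section{Conclusion}\label{sec:concl}
We have reproved the characteristic equation and the delay theorem of Cui \emph{et al.} within their model of independent ONUs. The equation is the single sum (\ref{eq:last}), and the delay formula is the mean of the identity (\ref{eq:d}). For $h\le e^{-2}$, stability means that every steady-state load lies below 2, the inflection point of the Aloha curve $ue^{-u}$. This explains the constant $6.89$: it consists of $e^2$ attempts, less half a cycle.

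\appendix[Closed Form of the Attempt Probability]
Put $a=e^{-T/\tau_A}$ and $f=e^{-T/\tau_F}$. For $\tau_A\ne\tau_F$, convolution of the two exponential densities gives
\[
\Pr\{S\ge j\}=\beta a^j+(1-\beta)f^j,\qquad
\beta=\frac{\tau_A}{\tau_A-\tau_F}.
\]
Summing over $j\ge1$, we obtain
\[
\frac1h=\frac{\beta a}{1-a}+\frac{(1-\beta)f}{1-f}
=\frac{\Pr\{S\ge1\}-af}{(1-a)(1-f)}.
\]
In the notation $p_{rer}=\Pr\{t_A+t_F<T\mid t_A<T\}$ of \cite{cui}, we have $\Pr\{S\ge1\}=1-p_{rer}(1-a)$. Hence
\[
h=\frac{(1-a)(1-f)}{1-af-p_{rer}(1-a)},
\]
which is the expression in the proof of \cite[Theorem~1]{cui}. The case $\tau_A=\tau_F$ follows by continuity.

\end{document}
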